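\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Scale}{Scale}
\DeclareMathOperator{\Div}{Div}

\begin{document}

\title{From Equations between Numbers to Equations between Functions:\\
A Decidability Dichotomy for Affine Hypotheses over Presburger Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Calculus of Congruent Inductive Constructions passes equations found in the context to a decision procedure, but withholds equations between functions for fear of undecidability. We classify entailment, in the standard model of Presburger arithmetic, from hypotheses $\lambda\bar x.f(p\bar x+\bar a)=\lambda\bar x.g(q\bar x+\bar b)$. Here $f,g$ are function variables, the offsets $\bar a,\bar b$ are arbitrary terms free of $\bar x$, and the pair of numerals $(p,q)$ is taken from a set containing $(1,1)$. Over the natural numbers, entailment is decidable exactly when the functions are unary and every permitted pair has $p=q$ or $pq=0$. Over the integers, it is decidable exactly when every pair has $|p|=|q|$ or $pq=0$, whatever the arity. For unary functions and finitely many such pairs, both problems are coNP-complete.
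\end{abstract}

\section{Introduction}

A proof assistant based on dependent types identifies two types when its conversion rule can prove them equal. Every other equality between types needs an explicit cast. The more a conversion rule knows, the fewer casts the user writes, and the limit on what it may know is set by decidability.

The Calculus of Congruent Inductive Constructions (CCIC) of Blanqui, Jouannaud and Strub \cite{BJS} lets conversion call a decision procedure, typically for Presburger arithmetic. Its rule \textsc{[Ded]} sends the procedure a goal together with equations extracted from the context. Only equations between terms that reduce to algebraic terms are extracted. To justify this restriction, the authors point to
\begin{equation}\label{two}
\lambda x.\,f\,x\doteq\lambda x.\,f\,(x+2)
\end{equation}
and state that its equational consequences cannot be decided. To our knowledge, neither the later work on Coq Modulo Theory \cite{Strub} nor any other has returned to this point. Yet hypotheses of this kind are common: they say that a sequence is periodic, or that one stream is a delayed or resampled copy of another. Which of them could be extracted?

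The known negative results do not answer the question. Presburger arithmetic with a unary predicate is undecidable \cite{Halpern}, even in its universal fragment \cite{HVW}, but the proofs need connectives under the quantifiers, and an equation has none. Conway's iterations \cite{Conway} can be written as equations, but they use many multipliers, whose prime factors hold the counters of a machine.

On the positive side, the array property fragment \cite{BMS} forbids adding anything to a quantified index, and the logic of \cite{HIV} allows adding numerals. Shifts by numerals can also be handled through the semilinearity of congruences on $\N^k$ \cite{ES}. In a dependently typed development, however, a period is usually a variable or a term. Variable periods lead to existential Presburger arithmetic with divisibility, which is decidable \cite{Lipshitz} but NEXP-complete \cite{BCP}. The NP bound of D\'efossez, Haase, Mansutti and P\'erez \cite{DHMP} covers greatest common divisors compared with numerals, whereas we shall need to say that a greatest common divisor does not divide a term.

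\medskip
\noindent{\bf Theoretical contribution.}
We classify the \emph{affine equations}
$\lambda\bar x.f(p\bar x+\bar a)\doteq\lambda\bar x.g(q\bar x+\bar b)$
by their arity and their pair of slopes $(p,q)$. Offsets are arbitrary terms free of $\bar x$, and the pair $(1,1)$ is always permitted. Call a pair \emph{balanced} if $|p|=|q|$ or $pq=0$. Entailment in the standard model behaves as follows; coNP-completeness refers to a fixed finite set of pairs.
\begin{center}
\begin{tabular}{l|cc}
 & over $\N$ & over $\Z$\\\hline
balanced pairs, unary functions & coNP-complete & coNP-complete\\
balanced pairs, arity two or more & undecidable & decidable\\
any one unbalanced pair & undecidable & undecidable
\end{tabular}
\end{center}
In particular the consequences of (\ref{two}) are decidable, whereas those of equations $f(2x+a)=g(x+b)$, or of equations $f(3x+a)=g(2x+b)$, are not. These results concern the entailment problem which \textsc{[Ded]} hands to its decision procedure. We do not develop the meta-theory of an extended calculus.

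\medskip
\noindent{\bf Practical contribution.}
Periods and delays of sequences over $\N$ can be given by arbitrary terms without raising the complexity class of entailment, which is coNP-complete for linear equations already. When entailment fails, there is an explanation of polynomial size. We also show in which sense the warning of \cite{BJS} is right: entailment becomes undecidable if arbitrary $\lambda$-terms may be substituted for $f$ in (\ref{two}).

\medskip
\noindent{\bf Methodological contribution.}
Equations only force values to be equal, so a countermodel only needs certain positions to be unrelated. For balanced slopes, divisibility therefore occurs only negatively. A negative occurrence is witnessed modulo an integer, and such witnesses do not interfere with the order. An unbalanced pair destroys this polarity: it can say that a function vanishes outside one point, and we recover positive divisibility from that.

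\section{Affine hypotheses}

We first define the entailment problem and reduce balanced equations to shifts. We then prove the positive results, followed by the negative ones.

\subsection{Affine equations}

{\bf Terms.} Throughout, $I$ is $\N$ or $\Z$. Terms are built from \emph{parameters} (variables ranging over $I$), numerals of $I$ written in binary, addition, multiplication by numerals, and applications of \emph{function variables} $f:I^k\to I$. Applications may be nested. A \emph{plain equation} is an equation between two terms.

\begin{definition}[Affine equations]
An \emph{affine equation} of arity $k$ and slopes $(p,q)\in I^2$ has the form
\[
\lambda\bar x.\,f(px_1+a_1,\dots,px_k+a_k)\doteq
\lambda\bar x.\,g(qx_1+b_1,\dots,qx_k+b_k),
\]
where $f,g$ are function variables, possibly equal, and the \emph{offsets} $a_i,b_i$ are terms free of $\bar x$. It is a \emph{shift} if $p=q=1$.
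\end{definition}

We write it $f(p\bar x+\bar a)=g(q\bar x+\bar b)$, the letters $x,y$ being always bound. A \emph{solution} of a set of equations assigns elements of $I$ to the parameters and total functions to the function variables, so that every equation holds for all values of its bound variables. We write $E\models t=u$ if all solutions of $E$ satisfy $t=u$. This is the reading suited to an inductive type of numbers, on which induction is available for every property.

\begin{definition}[Entailment]
Let $d\ge1$ and $(1,1)\in\Sigma\subseteq I^2$. An instance of $\Ent_I(d,\Sigma)$ consists of a plain equation $t=u$ and a finite set $E$ of plain equations and of affine equations with slopes in $\Sigma$, all function variables having arity at most $d$. The question is whether $E\models t=u$. We call $\Sigma$ \emph{balanced} if all its pairs are.
\end{definition}

\begin{example}\label{const}
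The shift $f(x+a)=f(x+a+n)$ says that $f$ has period $n$ from $a$ on. If $t$ is free of $\bar x$, the statement $f(p\bar x+\bar a)=t$ is equivalent to the plain equation $f(\bar a)=t$ together with the equations $f(p\bar x+\bar a)=f(p\bar x+\bar a+p\bar e)$, one for each unit vector $\bar e$. We use it as an abbreviation.
\end{example}

\subsection{Reduction to arithmetic}

{\bf Shift systems.} A \emph{shift system} consists of a Boolean combination $\psi$ of linear inequalities, finitely many \emph{reads} $f_i(\bar s_i)=v_i$, and finitely many shifts. No function variable may occur in $\psi$, in the $\bar s_i,v_i$, or in the offsets.

\begin{lemma}\label{normal}
From an instance with balanced slopes, one can compute finitely many shift systems, without raising the arity, such that the entailment fails iff one of them has a solution. For $d=1$ and fixed finite $\Sigma$, they are the outputs of a nondeterministic polynomial-time algorithm.
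\end{lemma}

\begin{proof}
Equations with slopes $(0,0)$ are plain, and those with one zero slope are removed by Example~\ref{const}. Replacing $\bar x$ by $-\bar x$ where needed over $\Z$, all slopes are now $(p,\pm p)$ with $p>0$. Let $L$ be the least common multiple of these $p$. Replace each equation by its instances $\bar x:=(L/p)\bar x+\bar r$, for $\bar r\in\{0,\dots,L/p-1\}^k$. All slopes become $(L,\pm L)$.

Working from the inside out, name every application free of bound variables by a fresh parameter, and record the corresponding read. Put the plain equations and the negated goal in $\psi$.

For every tuple $\bar a$ of offsets or of read arguments, guess $\bar r\in\{0,\dots,L-1\}^k$ and add $\bar a=L\bar a'+\bar r$ to $\psi$, with $\bar a'$ fresh. Giving a function $f$ amounts to giving the independent functions $f_{\bar r}(\bar x)=f(L\bar x+\bar r)$. In terms of these, reads remain reads, and all equations take the form $f(\bar x+\bar a)=g(\sigma\bar x+\bar b)$ with $\sigma=\pm1$. Over $\N$ we are done.

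Over $\Z$, replace each $f$ by two variables $f^+,f^-$. Replace each read $f(\bar s)=v$ by $f^+(\bar s)=v$ and $f^-(-\bar s)=v$, and each equation by the two shifts
\[
f^+(\bar x+\bar a)=g^{\sigma}(\bar x+\sigma\bar b),\qquad
f^-(\bar x-\bar a)=g^{-\sigma}(\bar x-\sigma\bar b).
\]
A solution of the old system gives one of the new by $f^\pm(\bar x)=f(\pm\bar x)$. A solution of the new system gives one of the old by $f(\bar x)=\max(f^+(\bar x),f^-(-\bar x))$.
\end{proof}

\noindent{\bf Points.} Fix a shift system with set $F$ of function variables, and fix values for its parameters. A \emph{point} is a pair $(f,\bar s)$ with $\bar s$ in the domain of $f$. A shift $f(\bar x+\bar a)=g(\bar x+\bar b)$ allows \emph{moves} in both directions between $(f,\bar x+\bar a)$ and $(g,\bar x+\bar b)$, for all $\bar x\in I^k$. Let $\equiv$ be the equivalence generated by the moves. The following is a form of Ackermann's reduction \cite{Ackermann}.

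\begin{lemma}\label{ack}
The values of the parameters extend to a solution iff they satisfy $\psi$ and, for all reads $i,j$, either $v_i=v_j$ or $(f_i,\bar s_i)\not\equiv(f_j,\bar s_j)$.
\end{lemma}

\begin{proof}
The shifts say exactly that the map $(f,\bar s)\mapsto f(\bar s)$ is constant on each class. Under the stated condition, give the value $v_i$ to the class of the $i$th read, and $0$ to all other classes.
\end{proof}

Consider the graph on $F$ in which each shift gives an arc from $f$ to $g$ of weight $\bar b-\bar a$, and an opposite arc of weight $\bar a-\bar b$. Choose a rooted spanning tree in each component, and let $\pi(f)$ be the weight of the tree path from the root to $f$. For an arc $e$ from $f$ to $g$, put
\[
c_e=\pi(f)+\mathrm{weight}(e)-\pi(g).
\]
The entries of $\pi(f)$ and $c_e$ are affine forms in the parameters, computable in polynomial time. Say that $(f,\bar s)$ and $(g,\bar t)$ are \emph{aligned} if $f$ and $g$ lie in the same component $C$ and
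\[
\bar t-\bar s-\pi(g)+\pi(f)\in\langle c_e: e\text{ an arc of }C\rangle,
\]
where the brackets denote the generated subgroup of $\Z^k$.

Alignment means that some walk from $f$ to $g$ has weight $\bar t-\bar s$. Indeed, the weight of a walk from $f$ to $g$ is $\pi(g)-\pi(f)$ plus the sum of the $c_e$ along it. Conversely, each $\pm c_e$ is the weight of a closed walk at $f$, made of two tree paths and one arc.

\begin{lemma}\label{classes}
Over $\Z$, two points are inequivalent iff they are not aligned. Over $\N$ and in arity one, two points are inequivalent iff they are not aligned, or some set of at most $|F|$ points is closed under moves and contains exactly one of them.
\end{lemma}

\begin{proof}
A sequence of moves follows a walk, so equivalent points are aligned. Over $\Z$, every walk can be followed from every point with the right symbol, which gives the first claim.

Over $\N$, both conditions clearly imply inequivalence. Suppose that $(f,s)\not\equiv(g,t)$ and that neither condition holds. Both classes then have more than $|F|$ points. So the class of $(f,s)$ contains two points $(h,r)$ and $(h,r+\delta)$ with $\delta>0$. Adding the same natural number to two positions preserves moves, and hence $\equiv$. Therefore
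\[
(f,s+\delta)\equiv(h,r+\delta)\equiv(f,s),
\]
and $(f,s+n\delta)\equiv(f,s)$ for all $n\in\N$. Likewise there is $\delta'>0$ with $(g,t+n\delta')\equiv(g,t)$ for all $n$. A walk from $f$ to $g$ of weight $t-s$ can be followed from $(f,s+N)$ for all large $N$. Taking $N$ a multiple of $\delta\delta'$ gives
$(f,s)\equiv(f,s+N)\equiv(g,t+N)\equiv(g,t)$, a contradiction.
\end{proof}

This is an argument in the spirit of Fine and Wilf \cite{FW}. The link between parametric counter updates and divisibility is due to Haase, Kreutzer, Ouaknine and Worrell \cite{HKOW}.

\subsection{Solving non-divisibility constraints}

We prove a small-solution property for arithmetic with negative divisibility. Solving such constraints prime by prime is Lipshitz's method \cite{Lipshitz}. Linear $\ell$-adic constraints are studied in \cite{GHW} for a given prime and in \cite{HM} for varying primes; we give a direct proof of what we need.

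\begin{lemma}\label{linear}
Every integer solution of a system of linear inequalities lies in a set $\bar b+P\N^r$ of solutions, where the integer vector $\bar b$ and the integer matrix $P$ have size polynomial in that of the system.
\end{lemma}

\begin{proof}
This is standard. Writing unknowns as differences and adding slack variables, we may assume the system is $A\bar z=\bar c$ with $\bar z\in\N^n$. A solution is the sum of a minimal solution and of minimal nonzero solutions of $A\bar z=0$, and all of these have polynomial size \cite{Pottier}. By Carath\'eodory's theorem, the homogeneous part equals $\sum_i\mu_i\bar h_i$ for at most $n$ of these vectors $\bar h_i$ and reals $\mu_i\ge0$. Take the $\bar h_i$ as the columns of $P$, and $\bar b=\bar z-\sum_i\lfloor\mu_i\rfloor\bar h_i$.
\end{proof}

We write $\ord_\ell$ for the $\ell$-adic valuation on $\mathbb{Q}$, with $\ord_\ell0=\infty$.

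\begin{lemma}\label{local}
Let $H$ be a finite set of integer linear forms in $D$ variables, containing the coordinate forms. Let the integer $\Delta>|H|$ bound the absolute values of all determinants of $D$ forms of $H$. Let $\ell,\ell'$ be primes, either equal and at most $\Delta$, or both greater than $\Delta$. Put $K=\lfloor\log_{\ell'}\Delta\rfloor$.

For every $\bar z\in\Z^D$ with first coordinate $1$, there is $\bar z'\in\mathbb{Q}^D$ with first coordinate $1$ such that:
\begin{enumerate}
\item the values $\ord_{\ell'}h(\bar z')$, for $h\in H$, are ordered exactly as the values $\ord_\ell h(\bar z)$;
\item each of them is infinite or lies in $[0,D(K+1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w(h)=\ord_\ell h(\bar z)$. List $H$ by non-increasing $w$, and keep each form which is not in the span of the earlier ones. This gives a basis $\beta_1,\dots,\beta_D$, with $w_1\ge\dots\ge w_D$ where $w_i=w(\beta_i)$. Each nonzero $h\in H$ is a sum $\sum_{i\le i(h)}\alpha_i\beta_i$ with $\alpha_{i(h)}\ne0$ and $w_{i(h)}\ge w(h)$. By Cramer's rule, each nonzero $\alpha_i$ has valuation in $[-K,K]$, at $\ell$ and at $\ell'$. Hence
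\begin{equation}\label{window}
w_{i(h)}-K\le w(h)\le w_{i(h)}.
\end{equation}

Cut the indices with $w_i$ finite into \emph{blocks}, at the places where $w_i-w_{i+1}>K$. For these indices, define $w'_D=w_D$ and $w'_i-w'_{i+1}=\min(w_i-w_{i+1},K+1)$. The difference $s_i=w_i-w'_i$ is constant on each block, and distinct blocks are more than $K$ apart for both $w$ and $w'$.

We define $\bar z'$ by prescribing the $\beta_i(\bar z')$. Put $\beta_i(\bar z')=0$ when $w_i=\infty$. By (\ref{window}), every form of $H$ vanishing at $\bar z$ then vanishes at $\bar z'$. For the other forms we shall obtain
\begin{equation}\label{shifted}
\ord_{\ell'}h(\bar z')=w(h)-s_{i(h)}.
\end{equation}

Suppose first that $\ell=\ell'\le\Delta$, and put $\beta_i(\bar z')=\ell^{-s_i}\beta_i(\bar z)$. Split $\sum\alpha_i\beta_i$ into the part indexed by the block of $i(h)$ and the rest. At $\bar z$, the rest has valuation greater than $w_{i(h)}\ge w(h)$, so the first part has valuation $w(h)$. At $\bar z'$, the first part therefore has valuation $w(h)-s_{i(h)}\le w'_{i(h)}$, while the rest has valuation greater than $w'_{i(h)}$. This gives (\ref{shifted}).

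Suppose next that $\ell,\ell'>\Delta$. Then $K=0$ and $w(h)=w_{i(h)}$. Put $\beta_i(\bar z')=u_i(\ell')^{w'_i}$, choosing $u_i\in\{1,\dots,\ell'-1\}$ in the order of increasing $i$. For a form $h$ with $i(h)=i$, the quotient $h(\bar z')/(\ell')^{w'_i}$ is $\alpha_iu_i$ plus an already chosen number of nonnegative valuation. It has valuation $0$ for all but at most one choice of $u_i$. Since $\ell'-1>|H|$, some choice suits all these forms, and (\ref{shifted}) holds again.

Two forms whose indices $i(h)$ lie in one block have their valuations lowered by the same amount. Two forms with indices in different blocks are strictly ordered as their blocks are, at both $\bar z$ and $\bar z'$, by (\ref{window}) and (\ref{shifted}). This proves~1. The finite valuations at $\bar z'$ lie in $[w'_D-K,\,w'_D+(D-1)(K+1)]$, an interval of length less than $D(K+1)$. The first coordinate has least valuation at $\bar z$, and hence at $\bar z'$. Dividing $\bar z'$ by it preserves~1 and gives~2.
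\end{proof}

\begin{theorem}\label{np}
Let $\Phi$ be a positive Boolean combination of linear inequalities and of atoms $g\notin\langle h_1,\dots,h_k\rangle$, where $g$ and the $h_i$ are integer affine forms. If $\Phi$ has an integer solution, it has one of polynomial size. Its satisfiability is therefore in NP.
\end{theorem}

\begin{proof}
Fix a solution and keep the atoms it satisfies. Apply Lemma~\ref{linear} to the inequalities among them, and substitute $\bar b+P\bar n$ for the unknowns. There remain $J$ non-divisibility atoms in $\bar n$, of polynomial size, with a common solution in $\N^r$. We need a small solution in $\N^r$.

Adding the zero form if necessary, assume $k\ge1$ in every atom. An atom then holds iff some prime $\ell$ satisfies $\ord_\ell g<\ord_\ell h_i$ for all $i$. Choose such a prime for each atom at the given solution $\bar n$. View the affine forms as linear forms in $\bar z=(1,\bar n)$, and let $H$ consist of them and of the $D=r+1$ coordinate forms. Choose $\Delta$ of polynomial size as in Lemma~\ref{local}.

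To the chosen primes $\ell$ assign pairwise distinct primes $\ell'$, with $\ell'=\ell$ if $\ell\le\Delta$, and $\Delta<\ell'\le2^J\Delta$ otherwise. This is possible by Bertrand's postulate. For each $\ell$, Lemma~\ref{local} gives a vector $(1,\bar n')$ with denominators prime to $\ell'$, at which $\ell'$ witnesses all the atoms assigned to $\ell$, with $\ord_{\ell'}g<D(K+1)$. These atoms thus hold at every integer vector congruent to $\bar n'$ modulo $(\ell')^{D(K+1)}$, a modulus which is at most $(\Delta\ell')^D$. The Chinese remainder theorem gives a vector of $\N^r$ meeting all these congruences, with entries below the product of the at most $J$ moduli.
\end{proof}

\subsection{Balanced slopes}

\begin{theorem}\label{unary}
If $\Sigma$ is balanced, then $\Ent_\N(1,\Sigma)$ and $\Ent_\Z(1,\Sigma)$ are decidable. If $\Sigma$ is also finite, they are coNP-complete.
\end{theorem}

\begin{proof}
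By Lemma~\ref{normal}, it suffices for the upper bounds to show that solvability of a unary shift system is in NP. We write the condition of Lemma~\ref{ack} as a formula of Theorem~\ref{np}, using Lemma~\ref{classes}. Non-alignment of two reads is either the constant true or one non-divisibility atom, and it occurs positively.

Over $\N$ we also require all unknowns to be nonnegative, and must express the existence of a small closed set. For each pair of reads, guess the symbols $h_1,\dots,h_n$ of its $n\le|F|$ points, and take fresh unknowns $r_1,\dots,r_n$ for their positions. Closure says that for each $i$ and each shift $h_i(x+a)=g(x+b)$, read in either direction,
\[
r_i<a\ \vee\bigvee_{j:\,h_j=g}r_j+a=r_i+b.
\]
That the set contains exactly one of the two read points is also a Boolean combination of linear inequalities. The whole formula has polynomial size.

For hardness, take $f(x)=f(x+2)$, $f(0)=0$, $f(1)=1$, and one equation $f(z_i)+f(z_j)+f(z_k)=1$ for each clause of an instance of positive one-in-three satisfiability, which is NP-complete \cite{Schaefer}. These equations entail $0=1$ iff the instance is unsatisfiable.
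\end{proof}

Over $\Z$, Lemma~\ref{classes} holds in every arity. Its atoms are then about lattices, and we use a theorem of Derakhshan and Macintyre \cite{DM}: \emph{it is decidable whether a first-order sentence in the language of rings holds in all the rings $\Z/m\Z$ with $m>1$.}

\begin{theorem}\label{integers}
If $\Sigma$ is balanced, then $\Ent_\Z(d,\Sigma)$ is decidable, uniformly in $d$.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{normal}, \ref{ack} and~\ref{classes}, and take a disjunctive normal form. The solutions of the linear part of a disjunct form a computable finite union of sets $\bar b+P\N^r$ \cite{GS}. We are left with deciding whether some $\bar n\in\N^r$ satisfies finitely many conditions
\[
\bar g_j(\bar n)\notin M_j(\bar n)\,\Z^{k_j},
\]
where the vectors $\bar g_j$ and the matrices $M_j$ have integer affine forms as entries. We claim that this is so iff the sentence
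\[
\exists\bar n\ \bigwedge_j\ \forall\bar z.\ M_j(\bar n)\,\bar z\ne\bar g_j(\bar n)
\]
holds in some $\Z/m\Z$ with $m>1$.

If it does, any lift of its witness to $\N^r$ is a solution. Conversely, let $\bar n$ be a solution. Then $\bar g_j(\bar n)$ has a nonzero image in the cokernel $G_j$ of $M_j(\bar n)$. As $G_j$ is a finitely generated abelian group, $\bigcap_{m\ge1}mG_j=0$, so this image lies outside some $m_jG_j$. The sentence then holds modulo any common multiple $m>1$ of the $m_j$. We conclude by applying the quoted theorem to its negation.
\end{proof}

\subsection{Binary functions over the natural numbers}

A set of equations entails $0=1$ iff it has no solution. Our negative results are reductions to solvability from the following problem, which is undecidable \cite{Mat}: does a system of equations of the forms
\begin{equation}\label{h10}
n_i=1,\qquad n_i+n_j=n_k,\qquad n_in_j=n_k
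\end{equation}
have a solution in $\N$?

Binary shifts over $\N$ are reversible Petri nets with two counters and parametric weights. Parametric nets in general are known to have undecidable coverability problems \cite{DJLR}. Here a single reversible transition multiplies, and the two borders of the quadrant check the result.

\begin{theorem}\label{binary}
$\Ent_\N(2,\{(1,1)\})$ is undecidable.
\end{theorem}

\begin{proof}
Consider the following equations, the last two being abbreviations as in Example~\ref{const}:
\begin{gather*}
f(x+1,y)=f(x,y+b),\qquad f(a,0)=1,\qquad f(0,c)=1,\\
f(x,y+c+1)=0,\qquad f(x+a,y+1)=0.
\end{gather*}
If $ab=c$, the indicator of the line $bx+y=c$ is a solution. If $ab>c$, they give $1=f(a,0)=f(0,ab)=0$. If $ab<c$, they give $1=f(0,c)=f(a,c-ab)=0$. Use one copy for each product in (\ref{h10}).
\end{proof}

\subsection{Unbalanced slopes}

Fix an unbalanced pair $(p_0,q_0)\in I^2$. In this subsection, a \emph{system} is a finite set of plain equations and of unary affine equations with slopes $(p_0,q_0)$. A relation on $I$ is \emph{definable} if it is the set of values taken by a tuple of parameters in the solutions of some system. By renaming auxiliary symbols, definable relations are closed under conjunction, existential quantification and substitution of linear terms.

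We shall define a sparse scaling relation and a form of divisibility, and combine them into multiplication. That last step follows a known pattern, which goes back to Kosovskii, Lipshitz and Pheidas \cite{Pheidas} and was recently used for word equations \cite{Gambhir,MS}; see \cite[Section 3.1]{MS}. The new work is to obtain both relations from affine equations, and to cope with a ratio $p_0/q_0$ that need not be an integer.

\begin{lemma}\label{slopes}
There are coprime integers $p>q\ge1$, with $p\ge4$, such that systems with auxiliary function variables can express all unary equations with slopes $(p,q)$, $(p,p)$ or $(p,0)$. Moreover, the order of $I$ is definable.
\end{lemma}

\begin{proof}
Write $(p_0,q_0)=(cp_1,cq_1)$ with $c>0$ and $p_1,q_1$ coprime. Exchanging the sides of equations if necessary, assume $|p_1|>|q_1|$. An equation with slopes $(p_1,q_1)$ is the conjunction of its instances $x:=cx+r$ for $0\le r<c$.

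Put $p=p_1^2$ and $q=q_1^2$. The equations $f(p_1x+a)=h(q_1x)$ and $h(p_1x)=g(q_1x+b)$ prescribe a fresh $h$ on $q_1I$ and on $p_1I$. The prescriptions agree on the intersection $p_1q_1I$ iff $f(px+a)=g(qx+b)$. Next, $f(px+a)=g(px+b)$ is expressed by equating both sides with $h(qx)$, for a fresh $h$. Slopes $(p,0)$ follow by Example~\ref{const}.

Over $\N$, the order is defined with a slack parameter. Over $\Z$, we define $w\ge0$ by
\[
h(px+r)=h(qx)\quad(0\le r<p),\qquad h(j)=0\quad(-pq\le j<0),\qquad h(w)=1.
\]
The first equations say that $h$ is invariant under $n\mapsto q\lfloor n/p\rfloor$. This map preserves both $\N$ and its complement, so the indicator of $\N$ is a solution when $w\ge0$. It strictly increases every $n<-pq$, so every solution vanishes on all negative numbers.
\end{proof}

From now on $p,q$ are as in Lemma~\ref{slopes}, and $\rho=p/q$.

\medskip
\noindent{\bf Point masses.} Contracting towards a point isolates it.

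\begin{lemma}\label{dirac}
The statement ``$\delta$ vanishes outside $m$'', for a function variable $\delta$ and a parameter $m$, can be expressed by a system.
\end{lemma}

\begin{proof}
For $0\le i<p$, introduce parameters with $m+i=ps_i+r_i$ and $0\le r_i<p$. Require
\[
\delta(px+r_i)=0\quad(0<i<p),\qquad
\delta(px+r_0)=\delta(qx+(p-q)s_0+r_0).
\]
For every integer $w$ with $m+w\in I$, this says that $\delta(m+w)=0$ if $p\nmid w$, and that $\delta(m+w)=\delta(m+w/\rho)$ if $p\mid w$. A function vanishing outside $m$ satisfies these conditions. Conversely, a nonzero $w$ equals $p^kw_0$ with $p\nmid w_0$. After $k$ steps it becomes $q^kw_0$, which $p$ does not divide, so $\delta(m+w)=0$.
\end{proof}

\noindent{\bf Scaling.} Let $\Scale(\bar a;\bar a')$ mean that $\bar a$ has nonnegative entries and $\bar a'=T\bar a$ for some $T\in\rho^{\Z}$.

\begin{lemma}\label{scale}
The relation $\Scale$ is definable, effectively in the length of the tuples.
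\end{lemma}

\begin{proof}
We first define the relation $S(a,a')$ which says that $a,a'>0$ and $a'/a\in\rho^\Z$. Put $\nu(0)=0$, and $\nu(p^kn)=q^kn$ when $p\nmid n$. Then $\nu(px)=\nu(qx)$ for all $x$. For positive $a,a'$, we have $S(a,a')$ iff $\nu(a)=\nu(a')$: each of $a,a'$ differs from its image by a power of $\rho$, and two integers with ratio $\rho^k$, $k\ge0$, have the form $p^kc$ and $q^kc$.

Require that $a,a'>0$, that $\delta$ vanish outside a fresh $m$, and that
\[
h(px)=h(qx),\qquad h(px+r)=\delta(px+r)\quad(0<r<p),\qquad h(a)=h(a')=1.
\]
A solution has $h(n)=\delta(\nu(n))$ for $n\ne0$, so $\nu(a)=m=\nu(a')$. Conversely, if $\nu(a)=\nu(a')$, let $m$ be this value, $\delta$ its indicator, and $h=\delta\circ\nu$. So $S$ is definable.

Now suppose that $S(A,A')$, $S(B,B')$ and $S(A+B,A'+B')$ hold, with $A\ge qB$. We claim that $A'/A\le B'/B$. Otherwise, with $\alpha=A'/A$,
\[
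\alpha>\frac{A'+B'}{A+B}>\frac{\alpha A}{A+B}\ge\frac{\alpha q}{q+1}\ge\frac{\alpha}{\rho},
\]
which places a power of $\rho$ strictly between two consecutive ones.

To define $\Scale$, ask for $W,W'$ with $S(W,W')$ such that, for each $i$, we have $0\le a_i\le W$ and, with $V=W+a_i$ and $V'=W'+a_i'$,
\[
S(V,V'),\qquad S(2qW+V,\,2qW'+V'),\qquad S(W+2qV,\,W'+2qV').
\]
The claim, applied to $(A,B)=(2qW,V)$ and to $(2qV,W)$, gives $V'/V=W'/W$. Hence $a_i'=Ta_i$ with $T=W'/W$. Conversely, if $\bar a'=\rho^k\bar a$, take for $W$ a large multiple of $(pq)^{|k|}$, and $W'=\rho^kW$.
\end{proof}

\noindent{\bf Divisibility.} We divide from the least significant digit, as in Hensel's division, but in the rational base $\rho$ of \cite{AFS}. Let $m=pm_1+1$ with $m_1\ge0$. For $w\in\Z$, put
\[
\varepsilon(w)=w\bmod p,\qquad \tau(w)=(w-\varepsilon(w)m)/\rho\in\Z.
\]
The \emph{digits} of $w$ are the $\varepsilon_i=\varepsilon(\tau^i(w))$. For every $k$,
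\begin{equation}\label{digits}
w=m\sum_{i<k}\varepsilon_i\rho^i+\rho^k\tau^k(w).
\end{equation}
So $w/m\in\Z[1/q]$ whenever some $\tau^k(w)$ is zero. Our equations will constrain each step of the division, without requiring it to stop. We force it to stop by inserting a marker digit.

\begin{definition}[Safe numbers]
An integer $w$ is \emph{safe} for $m$ if all its digits are $0$ or $1$, or if $\tau^{k+1}(w)=0$ for the first $k$ with $\varepsilon_k\ge2$.
\end{definition}

\begin{lemma}\label{safe}
The relation ``$m>0$, $m\equiv1\pmod p$, $w\ge0$, and $w$ is safe for $m$'' is definable.
\end{lemma}

\begin{proof}
We move the origin to $O=pqm$, so that the construction also works over $\N$. For $0\le j<p$, put $b_j=q((p-q)m-jm_1)$, a linear term in $m_1$ with natural coefficients. Besides $m=pm_1+1$, $m_1\ge0$ and $w\ge0$, require that $\delta$ vanish outside $O$, that $h(O+w)=1$, and that
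\[
h(px+j)=h(qx+b_j)\quad(j=0,1),\qquad
h(px+j)=\delta(qx+b_j)\quad(2\le j<p).
\]
If $O+n=px+j$, then $j=\varepsilon(n)$ and $qx+b_j=O+\tau(n)$. So for every $n$ with $O+n\in I$, the position $O+\tau(n)$ is again in $I$. The equations say that $h(O+n)$ equals $h(O+\tau(n))$ if $\varepsilon(n)\le1$, and $\delta(O+\tau(n))$ otherwise. If $w$ is not safe, they force $h(O+w)=0$. If it is safe, take for $\delta$ the indicator of $O$, and let $h(O+n)$ be $1$ for safe $n$ and $0$ otherwise.
\end{proof}

Let $\kappa=\varphi(pq)$, where $\varphi$ is Euler's function.

\begin{lemma}\label{div}
There is a definable relation $\Div$ such that:
\begin{enumerate}
\item $\Div(M,Y)$ implies $M>0$ and $Y/M\in\N$;
\item if $m>0$, $m\equiv1\pmod{pq}$ and $n\in\N$, then $\Div(q^em,\,q^emn)$ holds for all sufficiently large multiples $e$ of $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R(M,w)$ say that, for some $M^*\ge M$ with $\Scale(M;M^*)$, both $(M,w)$ and $(M,w+2M^*)$ are in the relation of Lemma~\ref{safe}. Let $\Div(M,Y)$ say that there are $w_1,\dots,w_{p-1},M',Y'$ with
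\[
Y=\sum_jw_j,\qquad R(M,w_j)\text{ for all }j,\qquad
\Scale(M,Y;M',Y'),\qquad M'\equiv1\pmod q.
\]

1. We show that $R(M,w)$ implies $w/M\in\Z[1/q]$. If $w$ has a digit at least $2$, this follows from safety and (\ref{digits}). Otherwise, write $M^*=\rho^kM$ with $k\ge0$. Then $q^k\mid M$, so $\rho^{k-i}M$ is an integer multiple of $p$ for $0\le i<k$. By induction,
\[
\tau^i(w+2M^*)=\tau^i(w)+2\rho^{k-i}M\qquad(0\le i\le k).
\]
As $p\ge4$ and $M\equiv1\pmod p$, the digit of index $k$ of $w+2M^*$ is $2$ or $3$. This number is safe, so $(w+2M^*)/M\in\Z[1/q]$, and hence $w/M\in\Z[1/q]$.

It follows that $Y/M$ is a nonnegative element of $\Z[1/q]$. It also equals $Y'/M'$, whose denominator is prime to $q$. So it is a natural number.

2. We have $n=(n\bmod p)+\rho\cdot q\lfloor n/p\rfloor$, and $q\lfloor n/p\rfloor<n$ when $n>0$. Iterating gives $n=\sum_{i<k}\eta_i\rho^i$ with $0\le\eta_i<p$. Splitting each $\eta_i$ into $p-1$ zeros and ones, we get $n=\xi_1+\dots+\xi_{p-1}$, where each $\xi_j$ is such a sum with coefficients in $\{0,1\}$.

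Let $e\ge k$ be a multiple of $\kappa$, and put $M=q^em$, $M^*=\rho^kM$ and $w_j=\xi_jM$. Then $M\equiv1\pmod p$, and $\rho^iM$ is an integer multiple of $p$ for $1\le i\le k$. Hence the first $k$ digits of $w_j$ are the coefficients of $\xi_j$, and $\tau^k(w_j)=0$. The number $w_j+2M^*$ has the same first $k$ digits, then the digit $2$, and then remainder $0$. Both are safe. Finally, take $M'=\rho^eM=p^em$, which is $1$ modulo $q$, and $Y'=nM'$.
\end{proof}

\noindent{\bf Multiplication.} We represent a number as a ratio $X/U$, the unit $U$ being divisible by enough powers of $q$ to be scaled.

\begin{theorem}\label{unbalanced}
Over $\N$ and over $\Z$, for every unbalanced pair $(p_0,q_0)$, it is undecidable whether a finite set of plain equations and of unary affine equations with slopes $(p_0,q_0)$ has a solution.
\end{theorem}

\begin{proof}
Given a system (\ref{h10}), take parameters $U,U'$ and $X_i,X_i'$. Require $\Scale(U,\bar X;U',\bar X')$, and $\Div(U,X_i)$ for all $i$. Translate $n_i=1$ by $X_i=U$, and $n_i+n_j=n_k$ by $X_i+X_j=X_k$. For a product $n_in_j=n_k$, put $A=qX_i+U$ and $C=qX_k+X_j$, let $A',C'$ be the same terms in the primed parameters, and require
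\[
C<U',\qquad \Div(U+A',\,X_j+C').
\]

Consider a solution, and let $T=U'/U$. The $n_i=X_i/U$ are natural numbers and satisfy the linear equations. For a product, put $a=qn_i+1$, $b=n_j$ and $c=qn_k+n_j$. Then $c<T$, and $b+Tc=N(1+Ta)$ for some $N\in\N$. Since $b\le c$ and $a\ge1$, we have $N\le c$, and so $|b-N|\le c<T$. But $b-N=T(Na-c)$, and $Na-c$ is an integer. Hence $Na=c$ and $N=b$. Thus $ab=c$, that is, $n_in_j=n_k$.

Conversely, let the $n_i$ solve (\ref{h10}), and define $a,b,c$ for each product as above. Choose a positive multiple $s$ of $\kappa$ such that $T=\rho^s$ exceeds every $c$. For a large multiple $e$ of $\kappa$, put $U=q^{e+s}$, $X_i=n_iU$, $U'=TU$ and $X_i'=TX_i$. For each product,
\[
U+A'=q^e(q^s+p^sa),\qquad q^s+p^sa\equiv1\pmod{pq},\qquad X_j+C'=b(U+A').
\]
By Lemma~\ref{div}, all the finitely many $\Div$ constraints hold once $e$ is large enough. The other constraints hold by construction.
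\end{proof}

\subsection{Decidability of entailment}

Theorems~\ref{unary}, \ref{integers}, \ref{binary} and~\ref{unbalanced} together give the classification.

\begin{theorem}[Main result]
Let $d\ge1$, and let $\Sigma$ be a set of pairs of slopes containing $(1,1)$.
\begin{enumerate}
\item $\Ent_\N(d,\Sigma)$ is decidable iff $\Sigma$ is balanced and $d=1$.
\item $\Ent_\Z(d,\Sigma)$ is decidable iff $\Sigma$ is balanced.
\item If $d=1$ and $\Sigma$ is finite and balanced, both problems are coNP-complete.
\end{enumerate}
\end{theorem}

The decidable classes are closed under substituting terms for parameters. Substitution for function variables behaves differently.

\begin{corollary}\label{subst}
Over $\N$, entailment is undecidable from plain equations together with instances of (\ref{two}) obtained by substituting terms $\lambda x.\,g(px+a)+h(x)$, with $p\in\{1,2\}$, for $f$.
\end{corollary}

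\begin{proof}
Use the reduction of Theorem~\ref{unbalanced} for the pair $(2,1)$. When its output is solvable, it has a solution whose functions take values in $\{0,1\}$: we constructed only indicators, and the auxiliary functions of Lemma~\ref{slopes} can be set to $0$ where they are not prescribed. Solvability is therefore unchanged if each equation $g_1(2x+a)=g_2(x+b)$ is replaced by $g_1(2x+a)+h(x)=1$ and $g_2(x+b)+h(x)=1$, with $h$ fresh. A statement $\forall x.\,G(x)=1$ is equivalent to the instance $G(x)=G(x+2)$ of (\ref{two}) together with $G(0)=G(1)=1$.
\end{proof}

Finally, the entailment from (\ref{two}) considered in \cite{BJS} might be read over all models of Presburger arithmetic, with $f$ an arbitrary function on the model. It is decidable under that reading too. Lemma~\ref{ack} holds in any model, and two positions are equivalent iff they differ by a standard even integer. By compactness, a countermodel exists iff for every $N\in\N$ the formula
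\[
\psi\wedge\bigwedge_{i,j}\bigl(v_i=v_j\ \vee\ s_i-s_j\text{ is odd}\ \vee\ |s_i-s_j|>N\bigr)
\]
is satisfiable in $\N$. This condition is itself a Presburger sentence.

\section{Using affine hypotheses}

Let $\mathbf{word}\,n$ be the type of words of length $n$, as in \cite{BJS}, and let $f\,k$ be the length of the $k$th word of a stream. Suppose the context says that $f$ has period $4$, and that it eventually has an odd period:
\[
f(x)=f(x+4),\qquad f(x+a)=f(x+a+2n+1).
\]
We want to use a term of type $\mathbf{word}\,(f\,k)$ where $\mathbf{word}\,(f\,0)$ is expected.

\medskip
\noindent{\bf In CCIC.} Neither hypothesis is extracted, so the user must prove $f\,k=f\,0$ and insert a cast. Extracting finitely many instances of the hypotheses would not be enough. Indeed, take $a=n=0$ and $k$ infinite in a nonstandard model, and let $f$ be the indicator of the standard numbers. All instances hold, and the goal fails.

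\medskip
\noindent{\bf With affine hypotheses.} The graph has one vertex, with cycle weights $\pm4$ and $\pm(2n+1)$. The first hypothesis makes every class infinite, so no small closed set separates the two reads. A countermodel would need $k\notin\langle4,2n+1\rangle$, which is impossible. The procedure of Theorem~\ref{unary} therefore accepts.

If the first hypothesis is weakened to $f(x+1)=f(x+5)$, it rejects. One explanation is $a=k=1$ and $n=0$, with the closed set $\{(f,0)\}$: the user has said nothing about the first word.

Nested applications need no special treatment. For example, the procedure derives $f(f(f(f(k))))=f(f(k))$ from (\ref{two}). This holds because $f$ factors through parity, and every map $\theta$ of a two-element set to itself satisfies $\theta^3=\theta$.

\section{Conclusion}

Among affine equations between functions, with arbitrary terms as offsets, decidability of entailment in the standard model is governed by two conditions. The slopes must be balanced, and over $\N$ the functions must be unary. Within these limits lie all statements of periodicity, eventual periodicity and delay for sequences.

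Several questions remain. The first is the meta-theory of a calculus extracting these equations. By Corollary~\ref{subst}, such a calculus must control the instantiation of the function variables that occur in extracted hypotheses, if its decision procedure is to stay complete. It must also be given a format of certificates for valid entailments. The second is the complexity of $\Ent_\Z(d,\Sigma)$ for $d\ge2$, on which our proof gives no useful bound. The third is the corresponding classification over all models of Presburger arithmetic, which we have treated only for equation (\ref{two}).

\end{document}
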